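# Online Learning from Instantaneous Rankings: Optimal Slate Sizes and Unknown Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

An online learner proposes a slate of $K$ actions in each round and sees only a noisy ranking of them, induced by that round's adversarial utilities. Liu et al. (2026) exhibited linear regret in this model, and obtained sublinear regret when the utilities vary slowly. We show that no restriction on the variation is needed once the slate, which may repeat actions, has polylogarithmic size. Under the Plackett–Luce model, the minimax regret has three phases. It is $Te^{-\Theta(K^2)}$ up to $K\approx\sqrt{\log T}$, then $\sqrt T e^{\Theta(\log^2T/K^2)}$ up to $K\approx\log^{2/3}T$, and of order $\sqrt T$ from there on. Without repeated actions, regret is linear even if all actions are ranked. We then remove the Plackett–Luce assumption. When the ranking noise is an unknown member of a nonparametric family of analytic densities, slates of size $O(\log^4T)$ give regret $\tilde O(\sqrt{nT})$ over $n$ actions, measured in the true numeric utilities.

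## 1 Introduction

A learner that observes numeric utilities can compete with the best fixed action on any sequence, with regret of order $\sqrt T$ after $T$ rounds. The same guarantee lets independent players reach a coarse correlated equilibrium (CCE) of a game (Cesa-Bianchi & Lugosi, 2006). People, however, usually report an order rather than a number. Does the guarantee survive?

Liu et al. (2026) formalized this question. For rankings induced by the current utilities alone, which they call **InstUtil Rank**, their answer is largely negative. They give an instance with linear regret. Their bandit upper bound, $\tilde O(P^{1/5}T^{4/5})$, requires the total variation $P$ of the utilities to be sublinear. This excludes the situation that motivates instantaneous rankings, since a stream of one-time users with different tastes has $P=\Theta(T)$.

One feature of their model changes the answer: a slate may contain the same action several times. In their application to language-model routing, this means showing several responses sampled from one model. The way the copies of two actions interleave in a ranking measures *how much* better one action is. We determine how large a slate must be for this information to replace numeric feedback.

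**Contributions.**

1. We determine how the minimax regret under Plackett–Luce rankings depends on the slate size, up to constants in the exponents and thresholds (Theorem 5 and Table 1). The upper bound comes from an explicit algorithm.
2. We show that repetition is necessary, for every number of actions and every temperature (Theorem 1).
3. We obtain $\tilde O(\sqrt{nT})$ regret without knowing the noise distribution (Theorem 6).
4. We obtain uncoupled dynamics that reach an $\epsilon$-CCE in $\tilde O(n/\epsilon^2)$ rounds (Corollary 7).

| Ranking model | Slate | Minimax regret |
|---|---|---|
| Plackett–Luce | distinct actions, any size | $\Theta(T)$ |
| Plackett–Luce | $K\le\sqrt{\log T}$ | $Te^{-\Theta(K^2)}$ |
| Plackett–Luce | $\sqrt{\log T}\le K\le c\log^{2/3}T$ | $\sqrt T\,e^{\Theta(\log^2T/K^2)}$ |
| Plackett–Luce | $K\ge C\log^{2/3}T$ | $\Theta(\sqrt T)$ |
| Unknown noise | $K\ge C\log^4T$ | $\tilde\Theta(\sqrt T)$ |

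*Table 1: Results for arbitrary utility sequences, with the dependence on $n$ suppressed.*

## 2 Related Work

**Dueling and Ranking Bandits.** Dueling bandits often measure regret through comparison probabilities (Saha et al., 2021), or assume those probabilities are linear in the utilities (Ailon et al., 2014). Maran et al. (2024) study rankings of empirical means. Cesa-Bianchi & Papini (2026) combine winner feedback with the numeric total reward of a set, and show that regret is linear without that total.

**Average Utility from Preferences.** Gölz et al. (2025) quantify the welfare lost when heterogeneous users are observed through Bradley–Terry comparisons. The idea that choice noise can fix a cardinal scale goes back at least to Debreu (1958). In duration analysis, a single observation confounds heterogeneity with a change of time scale, while repeated observations separate them (Honoré, 1993). Theorems 1 and 6 have a similar flavor.

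**Techniques.** Our lower bound uses the duality between approximation and two-prior testing (see Polyanskiy & Wu, 2019). The trade-off between accuracy and stability parallels the one for equally spaced nodes (Coppersmith & Rivlin, 1992; Platte et al., 2011). Our estimator starts from the path-sampling identity (Gelman & Meng, 1998). The algorithm uses random levels (Rhee & Glynn, 2015), the influence function of Catoni (2012), and a bonus as in Auer et al. (2002). Theorem 6 uses the information-ratio method (Russo & Van Roy, 2016) with minimax duality (Bubeck et al., 2015).

**Recent Work by Aiyer & Shao (2026).** Besides Liu et al., this is the closest work. Under heterogeneous Bradley–Terry preferences, they rank alternatives by average utility to accuracy $\epsilon$ using $O(\log(1/\epsilon))$ repeated pairwise comparisons per context. A Russian-roulette version uses $O(1)$ comparisons in expectation. The idea that repetition removes the bias thus appears in their work. Cutting a slate into disjoint pairs and applying such an estimator would call for $K$ of order $\log T$, and for a known link function. We show that a ranking carries substantially more information than its disjoint pairs, prove matching lower bounds, and dispense with the known link.

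## 3 Preliminaries

The action set is $\mathcal A=\{a^1,\dots,a^n\}$, with $n\ge2$. We use the bandit protocol of Liu et al. In round $t$ there is a hidden vector $u^{(t)}\in[-1,1]^{\mathcal A}$. The learner chooses a distribution $\pi^{(t)}$, possibly at random, and the slate $o^{(t)}$ consists of $K$ independent draws from it. The regret is

$$R^{(T)}=\max_{a\in\mathcal A}\sum_{t=1}^T\Big(u^{(t)}(a)-\frac1K\sum_{b\in o^{(t)}}u^{(t)}(b)\Big).$$

Each entry of the slate gets a score, equal to its utility plus independent noise with distribution function $F$. The learner sees the actions in decreasing order of score. Gumbel noise of scale $\tau$ gives the **Plackett–Luce (PL)** model (Yellott, 1977). In that model each successive position is filled by a remaining entry $a$ with probability proportional to $e^{u^{(t)}(a)/\tau}$. We allow both $K\le n$ and $K>n$.

A ranking does not distinguish copies of an action. The learner can match them to the slate entries uniformly at random, and by exchangeability the result has the law of a ranking of labeled entries. We therefore treat entries as labeled. The rankings of disjoint sets of entries are independent.

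Let $R^*(T,K)$ be the minimax value of $\mathbb E R^{(T)}$ under PL, over utility sequences fixed in advance. An *adaptive* adversary may choose $u^{(t)}$ using the past, but not the learner's random choices in round $t$.

Positive constants $c,C$ may change between occurrences. They depend only on $\tau$, except in Section 6 and Appendix E, where they depend only on the noise family.

## 4 Hardness Results

The hard instance of Liu et al. has two actions. One might hope that ranking many different actions would help. It does not.

**Theorem 1.** *Fix $\tau>0$ and any $n\ge2$. Suppose the learner sees a PL ranking of all $n$ actions, each listed once, and earns $\langle u^{(t)},\pi^{(t)}\rangle$. Then every learner has expected regret at least $cT$ on some utility sequence, where $c$ does not depend on $n$.*

Restricting a full ranking to a subset gives a PL ranking of that subset. Hence the theorem covers every learner whose slates contain no repetition. With repetition, the following limits remain.

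**Theorem 2.** *For all $n\ge2$, $K,T\ge1$ and real $A\ge K$,*

$$R^*(T,K)\ge Te^{-CK^2}\qquad\text{and}\qquad R^*(T,K)\ge\min\Big\{Te^{-CK\sqrt A},\ \sqrt T\,e^{A-CK}\Big\}.$$

*Both bounds hold even if the learner chooses the multiset $o^{(t)}$ directly.*

Ranking probabilities are rational functions of the odds $x$ between two actions, whereas the utility gap is $\tau\log x$. We bound how well such functions can approximate the logarithm with coefficients of size $e^A$. Both theorems are proved in Appendix B.

## 5 Online Learning with Plackett–Luce Feedback

### 5.1 Utility Estimation

Fix a round and two actions $a,b$. Put

$$x=e^{(u(a)-u(b))/\tau},\qquad z=\frac{x-1}{x+1},\qquad\text{so that } |z|\le\rho:=\tanh(1/\tau).$$

We estimate $\log x$ from a single ranking, using two kinds of statistics.

First, compare disjoint pairs, each consisting of a copy of $a$ and a copy of $b$. Let $\xi_l=1$ if $a$ wins pair $l$, and $\xi_l=-1$ otherwise. Define $Z_j=\prod_{l=1}^j(\xi_{2l-1}+\xi_{2l})/2$. Then

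$$\mathbb EZ_j=z^j,\qquad \mathbb EZ_j^2\le\theta^j,\qquad\text{where }\theta=(1+\rho^2)/2<1.\tag{1}$$

Second, take $k$ further copies of each action. Let $\mathcal S_k$ be the set of fractions in $(0,1)$ with denominator at most $k$. For $s=i/m\in\mathcal S_k$ in lowest terms, consider the first $i$ of these copies of $a$ and the first $m-i$ of these copies of $b$. Let $W_s$ indicate that the best of them is a copy of $a$, and set $Y_s=(W_s-s)/(s(1-s))$. Since $\mathbb EW_s=sx/(sx+1-s)$,

$$|Y_s|\le k,\qquad \mathbb EY_s=\varphi(s):=\frac{x-1}{1+s(x-1)},\qquad\int_0^1\varphi(s)\,ds=\log x.\tag{2}$$

Thus one ranking evaluates the integrand without bias at $\Theta(k^2)$ nodes. Quadrature at these nodes is accurate but unstable, so we apply it only to a remainder that is damped by $Z_k$.

Fix a degree $d$. Choose weights $\alpha_s$ of least $\ell_1$ norm such that

$$\sum_{s\in\mathcal S_k}\alpha_sP(s)=\int_0^1(1-2s)^kP(s)\,ds\quad\text{for all polynomials $P$ of degree at most }d.\tag{3}$$

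This is a linear program. Let $b_j=2/j$ for odd $j$ and $b_j=0$ for even $j$, and define

$$X_j=b_jZ_j\quad(1\le j<k),\qquad X_k=Z_k\Big(b_k+\sum_{s\in\mathcal S_k}\alpha_sY_s\Big).$$

The statistic $X_j=X_j(a,b)$ uses at most $3j$ copies of each action.

**Theorem 3.** *For $k\ge C$ and integers $1\le d\le ck^2$, the system (3) is feasible, and*

$$\Big|\sum_{j=1}^k\mathbb EX_j-\log x\Big|\le Ce^{-cd}.$$

*Moreover $\mathbb EX_j^2\le v_j$, where $v_j=4\theta^j$ for $j<k$ and $v_k=\theta^k(2+k\|\alpha\|_1)^2$. These bounds satisfy*

$$\sum_{j=1}^kj^3v_j\le C\big(1+e^{Cd^2/k^2-ck}\big).$$

The bias can therefore be made as small as $e^{-ck^2}$, or $e^{-ck^{3/2}}$ with bounded variance. The proof is in Appendix C.

### 5.2 Sublinear Regret without a Variation Assumption

**Algorithm 1.** Given $d$, set $k=\lfloor K/24\rfloor$. For $1\le j\le k$, let $q_j\propto j^{-2}$ be probabilities and let $r_j=\lfloor K/(24j)\rfloor$. Set

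$$V=384\sum_jj^3v_j,\qquad S=V\Big(1+\frac nK\Big),\qquad\eta=\sqrt{\frac{\log n}{ST}},\qquad\gamma=\min\Big\{\frac12,\frac{\log n}T\Big\}.$$

Start from weights $w\equiv1$. In each round:

1. Put $\bar p=w/\|w\|_1$ and $p(a)=(1-\gamma)\bar p(a)+\gamma/n$.
2. Draw $j\sim q$. Draw $A_1,B_1,\dots,A_{r_j},B_{r_j}$ independently from $p$, and let $\pi^{(t)}$ be their empirical distribution. Fill the slate by assigning each entry independently and uniformly to one of these $2r_j$ draws.
3. Call $l$ *complete* if the draws $A_l$ and $B_l$ each receive at least $3j$ entries. Let $\kappa_j$ be the probability of this event. Computing each term from the entries assigned to its own pair, set
$$\hat u(a)=\frac1{q_j\kappa_jr_j\,p(a)}\sum_{l\text{ complete},\ A_l=a}X_j(A_l,B_l).$$
4. With $\beta(a)=\eta^2V\big(1+\frac1{Kp(a)}\big)$, update
$$w(a)\leftarrow w(a)\,\big(1+\eta\hat u(a)+\tfrac12\eta^2\hat u(a)^2\big)\,e^{\beta(a)/2}.$$

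**Theorem 4.** *For $K\ge C$ and integers $1\le d\le cK^2$, against any adaptive adversary, Algorithm 1 satisfies*

$$\mathbb ER^{(T)}\le CTe^{-cd}+C\big(1+e^{Cd^2/K^2-cK}\big)\sqrt{(1+n/K)\,T}\,\sqrt{\log n}.$$

*For every $\delta\in(0,1)$, with probability at least $1-\delta$, the same bound holds for $R^{(T)}$ with $\log(3n/\delta)$ in place of $\sqrt{\log n}$.*

Choosing $d$ here and $A$ in Theorem 2 gives matching bounds.

**Theorem 5 (Minimax regret).** *Fix $\tau>0$ and write $L=\log T$. Let $T$ and $K$ exceed suitable constants, and let $2\le n\le L$.*

- *(a) If $K\le\sqrt L$, then $Te^{-CK^2}\le R^*(T,K)\le Te^{-cK^2}$.*
- *(b) If $\sqrt L\le K\le cL^{2/3}$, then $\sqrt T\,e^{cL^2/K^2}\le R^*(T,K)\le\sqrt T\,e^{CL^2/K^2}$.*
- *(c) If $K\ge CL^{2/3}$, then $c\sqrt T\le R^*(T,K)\le C\sqrt{(1+n/K)\,T\log n}$. This part holds for every $n\ge2$.*

For bounded $K$, Theorem 2 gives regret $\Theta(T)$. A learner that sees the exact utilities of $K$ actions per round still incurs regret $\Omega(\sqrt{(1+n/K)T})$ for large $T$ (Seldin et al., 2014). So in phase (c), rankings are as good as numbers up to a factor $O(\sqrt{\log n})$. Theorems 4 and 5 are proved in Appendix D.

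## 6 Online Learning with Unknown Noise

The estimator above relies on the exact form of PL, which a platform cannot expect its users to follow. We now suppose only that the noise distribution $F$ is the same in all rounds and lies in a family $\mathcal F$ of the following kind.

**Assumption 1.** *The family $\mathcal F$ is tight. There are a constant $A_0$ and a continuous function $\underline f>0$ such that every $F\in\mathcal F$ has a smooth density $f\ge\underline f$ with $\sup_y|f^{(r)}(y)|\le A_0^{r+1}r!$ for all $r\ge0$.*

One such family consists of all mixtures of Gaussian, logistic, Gumbel and Cauchy laws whose locations and positive scales lie in fixed compact sets. Another is any tight family convolved with a fixed Gaussian.

**Theorem 6.** *Let $\mathcal F$ satisfy Assumption 1. For all $n\ge2$, $T\ge3$ and $K\ge C\log^4T$, there is a learner such that, for every $F\in\mathcal F$ and every utility sequence,*

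$$\mathbb ER^{(T)}\le C\sqrt{nT\,(\log n+\log^2T)}.$$

Here the utilities cannot be estimated, since rescaling the utilities and the noise together leaves every ranking unchanged. We show that the *sign of the average gap* between two actions is nevertheless determined, with an error linear in the statistical error. The reason is that any two utility gaps act on the unknown scale as translations, and translations commute. The proof is in Appendix E.

If $\mathcal F$ contains a Gumbel law, Theorem 5 shows that regret $\sqrt T\,\mathrm{polylog}(T)$ requires $K=\Omega(\log^{2/3}T)$. Slates of polylogarithmic size are therefore necessary.

## 7 Equilibrium Computation with Ranking Feedback

Consider an $N$-player game with payoffs $\mathcal U_i\in[-1,1]$ and at most $n$ actions per player. In each round, all players draw slates simultaneously. Let $\hat\pi_i^{(t)}$ be the empirical distribution of player $i$'s slate. That player sees a PL ranking induced by $\mathcal U_i(\cdot,\bigotimes_{j\ne i}\hat\pi_j^{(t)})$. A distribution over action profiles is an $\epsilon$-CCE if no player gains more than $\epsilon$ by switching to a fixed action.

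**Corollary 7.** *Let $\epsilon,\delta\in(0,1/2)$. Suppose all players run Algorithm 1 with a suitable $d=\Theta(\log(1/\epsilon))$, and that*

$$K\ge C\log^{2/3}(1/\epsilon),\qquad T\ge C(1+n/K)\,\epsilon^{-2}\log^2(nN/\delta).$$

*Then $\frac1T\sum_t\bigotimes_i\hat\pi_i^{(t)}$ is an $\epsilon$-CCE with probability at least $1-\delta$.*

For comparison, the bandit bound of Liu et al. applies at constant $K$ and gives roughly $\epsilon^{-6}$ rounds when instantiated with Follow-the-Regularized-Leader.

## 8 Conclusion and Limitations

Instantaneous rankings support $\sqrt T$ regret against arbitrary utilities, provided actions can be repeated in a slowly growing slate. Up to logarithmic factors, this remains true when the noise is unknown.

As in Liu et al., different copies of an action receive independent noise. By Theorem 1, regret is linear if they share the same noise. Our constants deteriorate as $\tau\to0$, and we have not optimized them. Theorem 6 concerns sequences fixed in advance and does not provide an efficient algorithm. The optimal slate size for unknown noise, between $\log^{2/3}T$ and $\log^4T$, remains open.

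## References

- N. Ailon, Z. Karnin, T. Joachims. Reducing dueling bandits to cardinal bandits. ICML, 2014.
- S. Aiyer, H. Shao. How many repeated pairwise comparisons are needed for ranking under heterogeneity? arXiv:2610.10795, 2026.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- S. Bubeck, O. Dekel, T. Koren, Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. COLT, 2015.
- O. Catoni. Challenging the empirical mean and empirical variance. *Ann. Inst. H. Poincaré Probab. Statist.*, 2012.
- N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge, 2006.
- N. Cesa-Bianchi, M. Papini. $m$-set adversarial bandits with winner feedback. arXiv:2610.10128, 2026.
- D. Coppersmith, T. Rivlin. The growth of polynomials bounded at equally spaced points. *SIAM J. Math. Anal.*, 1992.
- G. Debreu. Stochastic choice and cardinal utility. *Econometrica*, 1958.
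- A. Gelman, X.-L. Meng. Simulating normalizing constants. *Statist. Sci.*, 1998.
- P. Gölz, N. Haghtalab, K. Yang. Distortion of AI alignment. arXiv:2505.23749, 2025.
- B. Honoré. Identification results for duration models with multiple spells. *Rev. Econ. Stud.*, 1993.
- M. Liu, Y. Chen, Z. Fan, G. Farina, A. Ozdaglar, K. Zhang. Online learning and equilibrium computation with ranking feedback. ICLR, 2026. arXiv:2603.19221.
- D. Maran et al. Bandits with ranking feedback. NeurIPS, 2024.
- H. Niederreiter. The distribution of Farey points. *Math. Ann.*, 1973.
- R. Platte, L. Trefethen, A. Kuijlaars. Impossibility of fast stable approximation of analytic functions from equispaced samples. *SIAM Rev.*, 2011.
- Y. Polyanskiy, Y. Wu. Dualizing Le Cam's method for functional estimation. arXiv:1902.05616, 2019.
- T. Ransford. *Potential Theory in the Complex Plane*. Cambridge, 1995.
- C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 2015.
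- D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
- A. Saha, T. Koren, Y. Mansour. Adversarial dueling bandits. ICML, 2021.
- Y. Seldin, P. Bartlett, K. Crammer, Y. Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. ICML, 2014.
- J. Yellott. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *J. Math. Psych.*, 1977.

## A Additional Preliminaries

We use three classical facts. For the first two, see Ransford (1995).

**(F1) Bernstein's lemma.** A polynomial of degree at most $d$ that is bounded by $1$ on $[0,1]$ is bounded by $e^{2d\sqrt\varrho}$ at every complex point within distance $\varrho$ of $[0,1]$. Indeed, the Green function $g$ of the interval satisfies $\cosh g(s)=|s|+|s-1|\le1+2\varrho$ there.

**(F2) Two-constants theorem.** There is an absolute constant $\alpha_0>0$ with the following property. If a holomorphic function on the unit disc is bounded by $1$, and by $\varepsilon\le1$ on $[0.4,0.9]$, then its modulus at $0$ is at most $\varepsilon^{\alpha_0}$.

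**(F3) Farey discrepancy** (Niederreiter, 1973). Every interval of length $\ell$ in $[0,1]$ contains $\ell|\mathcal S_k|+O(k)$ points of $\mathcal S_k$, and $|\mathcal S_k|=\Theta(k^2)$. The implied constants are absolute.

## B Proofs for Section 4

### B.1 Proof of Theorem 1

A PL ranking with weights $w_a$ is the increasing order of independent exponential clocks with rates $w_a$. Fix an integer $m\ge2$ and numbers $s,q\in(0,1)$. Independently in each round, let $M=m+1$ with probability $q$ and $M=m-1$ otherwise. Put $M_{a^1}=m$, and $M_a=M$ for $a\ne a^1$. Consider two environments.

- In environment I, $w_a=M_a$.
- In environment II, $w_a$ is a sum of $M_a$ independent uniform draws from $\{1-s,1+s\}$, independently across actions.

Set $u(a)=\tau\log(w_a/w_{a^n})$. This lies in $[-1,1]$ when $m$ is large and $s$ is small.

Given $M$, the clocks are independent in both environments. Clock $a$ exceeds $y$ with probability $e^{-M_ay}$ in I, and with probability $e^{-M_a\phi(y)}$ in II, where $\phi(y)=y-\log\cosh(sy)$. The map $\phi$ is an increasing bijection of $[0,\infty)$. Applying it to all clocks in II preserves their order and produces the law of I. So the rankings have the same law.

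A sum of $j$ draws in II has expected logarithm $\log j-s^2/(2j)+O(s^4)$. First choose $q$ so that $\mathbb E\log M=\log m$. Strict Jensen gives $\mathbb E[1/M]>1/m$. Hence for small $s$, action $a^1$ has strictly higher mean utility than the others in II, and ties with them in I.

Now increase $q$ slightly. Then $a^1$ is better than all other actions by at least $c$ in II, and worse by at least $c$ in I, with $c$ independent of $n$. The strategy $\pi^{(t)}$ is independent of $u^{(t)}$ and has the same law in both environments. The two expected regrets therefore sum to at least $cT$. ∎

### B.2 Approximating the Logarithm

Let $\lambda=\min\{2,e^{1/(2\tau)}\}$ and $E=[\lambda^{-2},\lambda^2]$. Give $a^1$ utility $\tau\log x$ with $x\in E$, and give all other actions utility $0$.

The *pattern* $\sigma\in\{0,1\}^K$ of a ranking records the positions of $a^1$. Given the slate and the pattern, the law of the ranking does not depend on $x$. For any slate with the matching number of copies of $a^1$, the probability $P_\sigma(x)$ of the pattern is a product of at most $K$ factors of the form

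$$\frac{ix}{ix+j}\quad\text{or}\quad\frac j{ix+j},\qquad i,j\ge1,\quad i+j\le K.$$

Here $i$ counts the remaining copies of $a^1$ and $j$ counts the other remaining entries. No pair $(i,j)$ occurs twice in a product. The all-zero pattern has $P_\sigma\equiv1$.

On $E$, each factor is at least a quarter of its value at $x=1$, and $P_\sigma(1)\ge2^{-K}$. Hence $P_\sigma\ge8^{-K}$ on $E$.

**Lemma 8.** *Let $r=\sum_\sigma c_\sigma P_\sigma$ and $\varepsilon=\max_E|r(x)-\log x|$. Then $\varepsilon\ge e^{-CK^2}$. If $\sum_\sigma|c_\sigma|\le e^A$ with $A\ge K$, then also $\varepsilon\ge e^{-CK\sqrt A}$.*

*Proof.* We may assume $\varepsilon<1$. The rational function

$$g(x)=r(\lambda x)-r(x)-\log\lambda$$

satisfies $g(0)=-\log\lambda$, and $|g|\le2\varepsilon$ on $[1,\lambda]$.

For the first bound, let $Q_0(x)=\prod(ix+j)/(i+j)$, the product running over $i,j\ge1$ with $i+j\le K$. Then $Q_0(x)Q_0(\lambda x)g(x)$ is a polynomial of degree at most $K^2$, bounded by $2\varepsilon\,8^{K^2}$ on $[1,\lambda]$. By (F1), its modulus at $0$ is at most $\varepsilon e^{CK^2}$. But $Q_0(0)=\prod_{m=2}^Km!/m^m\ge e^{-K^2}$. This gives $\varepsilon\ge e^{-CK^2}$.

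For the second bound, put $h=A/K^2$. If $h>1/100$, the first bound suffices. So assume $h\le1/100$.

*Step 1: $g$ is small on $[4h,9h]$.* Let $x=h\zeta^2$ with $\operatorname{Re}\zeta\ge1$. Multiplying $ix+j$ by $\bar\zeta/|\zeta|$ and taking real parts gives

$$|ix+j|\ge(i|x|+j)/|\zeta|.$$

Thus $|P_\sigma(x)|\le|\zeta|^K$, and the same holds at $\lambda x$. It follows that

$$\Phi(w)=\frac{g\big(h(1+w)^2\big)}{3e^A(1+w)^K}$$

is holomorphic and bounded by $1$ on $\operatorname{Re}w>0$. With $D=h^{-1/2}-1\ge9$, it is bounded by $\varepsilon$ on $[D,\sqrt\lambda D]$.

Define

$$U(w)=\int_1^{\sqrt\lambda}\log\Big|\frac{w+t}{w-t}\Big|\,dt.$$

This function is bounded and continuous on the closed right half-plane, and harmonic off $[1,\sqrt\lambda]$. It vanishes on the imaginary axis and at infinity. The maximum principle on the half-plane minus this segment gives

$$\log|\Phi(Dw)|\le\frac{U(w)}{\max U}\log\varepsilon.$$

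For real $w\in[0,1]$ the integrand is at least $2w/t$, so $U(w)\ge w\log\lambda$. Hence $|\Phi|\le\varepsilon^{c\sqrt h}$ on $[1,2]$. Since $K\le A$,

$$|g(x)|\le e^{CA}\varepsilon^{c\sqrt h}\qquad\text{for }x\in[4h,9h].\tag{4}$$

*Step 2: few poles lie near $0$.* Put $H=40h$, and let $\mathcal N$ be the set of integer pairs with $1\le i\le K$ and $1\le j\le Hi$. Then $|\mathcal N|\le HK^2=40A$. Define

$$Q(x)=\prod_{(i,j)\in\mathcal N}\frac{ix+j}{iH}.$$

On the disc $|x|\le H/2$ we have three bounds:

- Each factor of $Q$ has modulus at most $2$.
- A factor of $P_\sigma$ with $(i,j)\notin\mathcal N$ has modulus at most $2$, because $i|x|\le j/2$.
- A factor of $P_\sigma$ with $(i,j)\in\mathcal N$, multiplied by the matching factor of $Q$, has modulus at most $1$.

Therefore $G(x)=Q(x)Q(\lambda x)g(x)$ is holomorphic and bounded by $e^{CA}$ on $|x|<10h$. By (4) and (F2),

$$|G(0)|\le e^{CA}\varepsilon^{c\sqrt h}.$$

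On the other hand, $m!/y^m\ge e^{-y}$ for all $y>0$ and integers $m\ge0$. So $Q(0)\ge\prod_{i\le K}e^{-Hi}\ge e^{-40A}$, and $|G(0)|\ge e^{-80A}\log\lambda$. Comparing the two estimates yields $\log(1/\varepsilon)\le CA/\sqrt h=CK\sqrt A$. ∎

### B.3 Proof of Theorem 2

Let $\delta=4^{-K}/\sqrt{2T}$. On continuous real functions on $E$, define the seminorm

$$\|\phi\|_*=\inf_{(c_\sigma)}\Big\{\max_E\Big|\phi-\sum_\sigma c_\sigma P_\sigma\Big|+\delta\sum_\sigma|c_\sigma|\Big\}.$$

Put $\omega=\|\log\|_*$. By Lemma 8,

$$\omega\ge e^{-CK^2}\qquad\text{and}\qquad\omega\ge\min\{e^{-CK\sqrt A},\,\delta e^A\}.\tag{5}$$

The Hahn–Banach and Riesz theorems give a signed measure $\nu$ on $E$ with $\int\log x\,d\nu=\omega$ and $|\int\phi\,d\nu|\le\|\phi\|_*$ for all $\phi$. In particular, $|\nu|(E)\le1$ and $|\int P_\sigma\,d\nu|\le\delta$. The all-zero pattern gives $|\nu(E)|\le\delta$.

Let $\nu'$ be the image of $|\nu|$ under $x\mapsto1/x$. Define probability measures $\mu_\pm$ by taking $(|\nu|+\nu'\pm\nu)/4$ and placing the remaining mass at $x=1$. Then

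$$\int\log x\,d\mu_\pm=\pm\frac\omega4,\qquad\Big|\int P_\sigma\,d(\mu_+-\mu_-)\Big|\le\delta.$$

Draw $x$ independently in each round, either always from $\mu_+$ or always from $\mu_-$. For any slate, the KL divergence between the two ranking laws is at most their $\chi^2$ divergence, which is at most $2^K8^K\delta^2=1/(2T)$. By the chain rule and Pinsker's inequality, the two transcripts are within total variation $1/2$.

Let $\phi\in[0,1]$ be the overall fraction of slate entries equal to $a^1$. Each slate is independent of that round's $x$. The two expected regrets therefore sum to at least

$$\frac{\tau\omega T}4\big(\mathbb E_+[1-\phi]+\mathbb E_-[\phi]\big)\ge\frac{\tau\omega T}8.$$

Hence $R^*(T,K)\ge\tau\omega T/16$, and (5) completes the proof. ∎

## C Proof of Theorem 3

**Lemma 9.** *For $k\ge C$ and $1\le d\le ck^2$, every polynomial $P$ of degree at most $d$ satisfies*

$$\max_{[0,1]}|P|\le\Lambda\max_{\mathcal S_k}|P|,\qquad\text{where }\Lambda=Ce^{C(d/\sqrt k+d^2/k^2)}.$$

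*Proof.* By (F3), there are constants $\kappa\in(0,1)$ and $C_1$ such that every interval in $[0,1]$ of length $\ell\ge C_1/k$ contains at least $\kappa k^2\ell$ points of $\mathcal S_k$. Distinct points of $\mathcal S_k$ are at least $k^{-2}$ apart. Put

$$\ell=\max\Big\{\frac{C_1}k,\Big(\frac{8d}{\kappa k^2}\Big)^2\Big\},\qquad m=\lceil4d\sqrt\ell\rceil+1.$$

The hypotheses ensure that $\ell\le1$ and $m\le\kappa k^2\ell$.

Normalize $P$ so that $\max_{[0,1]}|P|=|P(s_0)|=1$. Take an interval of length $\ell$ in $[0,1]$ containing $s_0$, and select every $\lfloor\kappa k^2\ell/m\rfloor$-th point of $\mathcal S_k$ in it. This gives $m$ nodes within distance $\ell$ of $s_0$, with consecutive gaps at least $\kappa\ell/(2m)$. Let $I$ be the polynomial of degree less than $m$ that interpolates $P$ at these nodes.

On the circle of radius $4\ell$ about $s_0$, (F1) gives $|P|\le e^{4d\sqrt\ell}$. Every node is at distance at least $3\ell$ from this circle. Hermite's contour formula for the interpolation error gives

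$$|P(s_0)-I(s_0)|\le3^{-m}e^{4d\sqrt\ell}\le\tfrac13.$$

Lagrange's formula then gives

$$\frac23\le|I(s_0)|\le\max_{\mathcal S_k}|P|\sum_{i=1}^m\frac{(2m/\kappa)^{m-1}}{(i-1)!\,(m-i)!}\le\Big(\frac{4e}\kappa\Big)^m\max_{\mathcal S_k}|P|.$$

Finally, $m\le2+C(d/\sqrt k+d^2/k^2)$. ∎

By Lemma 9, the right side of (3) is a well-defined linear functional of the vector $(P(s))_{s\in\mathcal S_k}$, of norm at most $\Lambda$ for the maximum norm. Extending it by Hahn–Banach shows that (3) has a solution with $\|\alpha\|_1\le\Lambda$.

**Bias.** In terms of $z$,

$$\varphi(s)=\frac{2z}{1-(1-2s)z}=2\sum_{l\ge0}(1-2s)^lz^{l+1}.$$

Integrating the first $k$ terms and using (2),

$$\log x=\sum_{j=1}^kb_jz^j+z^k\int_0^1(1-2s)^k\varphi(s)\,ds.$$

The statistic $Z_k$ is independent of the $Y_s$. So $\sum_j\mathbb EX_j$ equals the same expression with the integral replaced by $\sum_s\alpha_s\varphi(s)$.

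Truncating the series approximates $\varphi$ on $[0,1]$ within $2\rho^d/(1-\rho)$ by a polynomial of degree $d$. By (3), the bias is at most $2(1+\Lambda)\rho^d/(1-\rho)$. When $k$ is large and $d/k^2$ is small, $\Lambda\le C\rho^{-d/2}$. This proves the bias bound.

**Second moments.** The bounds $\mathbb EX_j^2\le v_j$ follow from (1) and $|Y_s|\le k$. Hence $\sum_jj^3v_j\le C+Ck^5\theta^k\Lambda^2$. For any $\epsilon>0$,

$$\frac d{\sqrt k}\le\epsilon k+\frac{d^2}{\epsilon k^2}.$$

Taking $\epsilon$ small in terms of $\theta$ gives $k^5\theta^k\Lambda^2\le Ce^{Cd^2/k^2-ck}$. ∎

## D Proofs of the Regret and Equilibrium Bounds

### D.1 Proof of Theorem 4

If $\log n>T/2$, the claim follows from $R^{(T)}\le2T$. So assume $\gamma=\eta^2S=(\log n)/T$. Let $\varepsilon=Ce^{-cd}$ be the bias in Theorem 3. Write $\mathbb E_t$ for expectation given the past and $u^{(t)}$, and put $\mu_t(a)=\mathbb E_t\hat u(a)$.

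**The estimates.** Each draw receives a binomial number of entries with mean at least $12j$. By Chebyshev's inequality, it receives fewer than $3j$ with probability below $1/4$. Thus $\kappa_j\ge1/2$. Also $q_j\ge1/(2j^2)$ and $r_j\ge K/(48j)$.

Given $j$, completeness is independent of the actions drawn. Therefore $\mu_t(a)=\sum_bp(b)\sum_j\mathbb E_tX_j(a,b)$, and

$$\big|\mu_t(a)-\big(u^{(t)}(a)-\langle u^{(t)},p\rangle\big)/\tau\big|\le\varepsilon.\tag{6}$$

Condition on $j$ and on the assignment of entries. The variables $\mathbf 1\{A_l=a\}X_j(A_l,B_l)/p(a)$, for complete $l$, are independent. Each has second moment at most $v_j/p(a)$ and squared mean at most $v_j$. Hence

$$\mathbb E_t\hat u(a)^2\le\sum_j\frac{v_j}{q_j\kappa_j^2}\Big(1+\frac1{r_jp(a)}\Big)\le V\Big(1+\frac1{Kp(a)}\Big)=\frac{\beta(a)}{\eta^2}.$$

Since $p(a)\ge\gamma/n$, we have $\beta(a)\le2$, and so $|\eta\mu_t(a)|\le\sqrt2$. Since $\bar p\le2p$, we have $\sum_a\bar p(a)\beta(a)\le2\eta^2S$.

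**The weights.** For every real $y$, $(1+y+y^2/2)(1-y+y^2/2)\ge1$. Thus

$$\mathbb E_t\frac{w_t(a)}{w_{t+1}(a)}\le e^{-\beta(a)/2}\big(1-\eta\mu_t(a)+\beta(a)/2\big)\le e^{-\eta\mu_t(a)}.\tag{7}$$

In the other direction, $e^{\beta/2}\le1+\beta$ for $0\le\beta\le2$, so

$$\mathbb E_t\frac{w_{t+1}(a)}{w_t(a)}\le(1+\beta(a))\big(1+\eta\mu_t(a)+\beta(a)/2\big)\le1+\eta\mu_t(a)+4\beta(a).$$

Averaging with weights $\bar p_t$ gives

$$\mathbb E_t\frac{\|w_{t+1}\|_1}{\|w_t\|_1}\le\exp\big(\eta\langle\bar p_t,\mu_t\rangle+8\eta^2S\big).\tag{8}$$

Apply Markov's inequality to the nonnegative supermartingales given by (7) and (8). With probability at least $1-2\delta/3$, for all $a$,

$$\eta\sum_t\mu_t(a)-\log\frac{3n}\delta\le\log w_{T+1}(a)\le\eta\sum_t\langle\bar p_t,\mu_t\rangle+8\eta^2ST+\log\frac{3n}\delta.$$

By (6) and $\eta^2ST=\log n$,

$$\max_a\sum_t\big(u^{(t)}(a)-\langle u^{(t)},\bar p_t\rangle\big)\le\frac{10\tau}\eta\log\frac{3n}\delta+2\tau\varepsilon T.$$

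Replacing $\bar p_t$ by $p_t$ costs at most $2\gamma T=2\log n$. The average utility of the slate has conditional mean $\langle u^{(t)},p_t\rangle$. By Azuma's inequality, passing to the slate costs at most $2\sqrt{2T\log(3/\delta)}$, except with probability $\delta/3$. Altogether, with probability at least $1-\delta$,

$$R^{(T)}\le2\tau\varepsilon T+C\sqrt{ST/\log n}\,\log(3n/\delta).$$

Theorem 3 bounds $S$, which gives the high-probability claim. The algorithm does not depend on $\delta$, so integrating the tail gives the bound in expectation. ∎

### D.2 Proof of Theorem 5

**Upper bounds.** For (a), take $d=\lfloor\epsilon K^2\rfloor$ in Theorem 4, with $\epsilon$ a small constant. Since $d^2/K^2\le\epsilon^2L$, the second term is at most $T^{3/4}\le Te^{-K^2/4}$. The sum is then at most $Te^{-cK^2}$ for large $K$.

If $K\ge C'\sqrt L$ for a large constant $C'$, we may take $d=\Theta(L)$ large enough that the first term is $O(1)$. This proves (b) in that range, because the factors involving $n\le L$ are absorbed by $e^{L^2/K^2}$. For $\sqrt L\le K\le C'\sqrt L$, (b) follows from $R^{(T)}\le2T$. In case (c), the same choice of $d$ makes the exponent $Cd^2/K^2-cK$ negative.

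**Lower bounds.** Part (a) is the first bound of Theorem 2. For (b), let $C_2\ge1$ be the constant in that theorem, and take $A=(L/(4C_2K))^2$. When $K\le cL^{2/3}$ with $c$ small, $A\ge2C_2K$. Hence

$$R^*(T,K)\ge\min\{T^{3/4},\sqrt T\,e^{A/2}\}\ge\sqrt T\,e^{cL^2/K^2},$$

where the last step uses $L^2/K^2\le L$.

For (c), let $u^{(t)}(a^1)$ be independent uniform signs and let all other utilities be $0$. Every learner earns $0$ in expectation, while the best action earns at least $c\sqrt T$ in expectation. ∎

### D.3 Proof of Corollary 7

Given the past, the other players' slates are independent of player $i$'s current random choices. They therefore form an adaptive adversary. Moreover, $R_i^{(T)}/T$ is exactly player $i$'s largest gain from a fixed deviation under the stated distribution.

Choose $d$ so that the first term in Theorem 4 is at most $\epsilon T/2$. The assumption on $K$ ensures $d\le cK^2$ and $Cd^2/K^2\le cK$. Apply Theorem 4 with failure probability $\delta/N$, and take a union bound over the players. ∎

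## E Proof of Theorem 6

### E.1 Estimating Smooth Functions of Two Probabilities

Call a smooth function $G$ on $\mathbb R$ or $\mathbb R^2$ *$\Gamma$-regular* if, for every $r\ge0$, all its partial derivatives of order $r$ are bounded by $\Gamma^{r+1}(r!)^2$. This is the Gevrey class of order two. It contains compactly supported bump functions and cutoffs. It is closed under differentiation, products and composition, with constants that depend only on those of the ingredients.

**Lemma 10.** *Let $G:\mathbb R^2\to\mathbb R$ be $\Gamma$-regular and let $J\ge1$ be an integer. From $O_\Gamma(J^4)$ independent samples each of $\mathrm{Bernoulli}(p)$ and $\mathrm{Bernoulli}(q)$, one can compute $\hat G$ with*

$$|\mathbb E\hat G-G(p,q)|\le\Gamma2^{-J},\qquad\mathbb E\hat G^2\le4\Gamma^2.$$

*Proof.* Form $J$ batches, each with $m$ samples of both kinds, and let $M_0,\dots,M_{J-1}\in\mathbb R^2$ be their means. Define

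$$\hat G=\sum_{r=0}^{J-1}\frac1{r!}D^rG(M_0)[M_1-M_0,\dots,M_r-M_0].$$

By Hoeffding's inequality, $\|M_l-(p,q)\|_1$ has $L^s$ norm at most $C_0\sqrt{s/m}$ for all $s\ge1$, with $C_0$ absolute. Take $m\ge36\Gamma^2C_0^2J^3$. By Hölder's inequality, term $r$ has $L^2$ norm at most

$$\Gamma^{r+1}r!\,\big(2C_0\sqrt{2r/m}\big)^r\le\Gamma2^{-r}.$$

This proves the second-moment bound.

Given $M_0$, the mean of $\hat G$ is the Taylor polynomial of $G$ about $M_0$, of degree $J-1$, evaluated at $(p,q)$. The expected remainder is at most $\Gamma^{J+1}J!\,(C_0\sqrt{J/m})^J\le\Gamma2^{-J}$. ∎

### E.2 Rankings Determine the Sign of the Average Gap

By the lower bound on the densities, there is a compact interval $I_0\subset(0,1)$ that contains $F([-3,3])$ for all $F\in\mathcal F$. By tightness, there is $R\ge3$ with $F^{-1}(I_0)\subset[-R,R]$ for all $F\in\mathcal F$. Let $I_1\subset(0,1)$ be a compact interval containing every $F([-R-2,R+2])$.

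Partition $\mathcal F$ into *cells* so that, within a cell, both $F$ and $f$ vary by at most $1/T$ uniformly on $[-R-2,R+2]$. It suffices to use $e^{C\log^2T}$ cells. To see this, cover the interval by $O(1)$ pieces of length $1/(2A_0)$. On each piece, Assumption 1 shows that $O(\log T)$ Taylor coefficients, each rounded to $O(\log T)$ bits, determine $F$ and $f$ to the required accuracy.

A *model* is a finitely supported joint law of $(F,u)$, with $u\in[-1,1]^{\mathcal A}$ and $F$ confined to one cell. Let $P^{ab}$ be the law of the ranking under a model when $\pi$ is uniform on $\{a,b\}$. Write $h(P,Q)=\|\sqrt P-\sqrt Q\|_2$ for the Hellinger distance.

**Lemma 11.** *Fix actions $a,b$, and put $\Delta=u(a)-u(b)$. For any two models, possibly in different cells, such that $\mathbb E_2\Delta\le0$,*

$$\mathbb E_1\Delta\le C\big(h(P_1^{ab},P_2^{ab})+1/T\big).$$

*Proof.* We may assume $\mathbb E_1\Delta>0$, and hence $a\ne b$. Fix representatives $F_1,F_2$ of the two cells.

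*Step 1: observable quantities.* Let $\xi=\pm1$ be the result of comparing one copy of $a$ with one copy of $b$, and put $\bar\xi=\mathbb E[\xi\mid F,u]$. The difference of two noise variables is symmetric, and its density is at least $c$ on $[-2,2]$. Therefore

$$\bar\xi\Delta\ge c\Delta^2.\tag{9}$$

Use another copy of $b$ as a reference, and let $y$ be its noise. Given $y$, each further copy of $b$ ranks below the reference with probability $F(y)$. Each further copy of $a$ does so with probability $F(y-\Delta)$. These events are conditionally independent, so we may apply Lemma 10 to them, with $J=\lceil\log_2T\rceil$.

The slate contains at least $K/4$ copies of each action with a known probability of at least $1/2$, independently of the model. Since $K\ge C\log^4T$, that is enough copies. We multiply our statistics by the indicator of this event and divide by its probability.

Suppose $G$ is $C$-regular and vanishes when its first argument is outside $I_0$. Define

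$$\mathcal I_i(\Delta)=\int G\big(F_i(y),F_i(y-\Delta)\big)f_i(y)\,dy.$$

Only $|y|\le R$ contributes, so replacing $F_i$ by another member of its cell changes this integral by at most $C/T$. Under model $i$, the statistics $\hat G$ and $\xi\hat G$ therefore have means within $C/T$ of $\mathbb E_i\mathcal I_i(\Delta)$ and $\mathbb E_i[\bar\xi\,\mathcal I_i(\Delta)]$, respectively. Their second moments are at most $C$.

For any statistic $g$, possibly randomized, Cauchy–Schwarz gives

$$|\mathbb E_Pg-\mathbb E_Qg|\le h(P,Q)\sqrt{2\mathbb E_Pg^2+2\mathbb E_Qg^2}.$$

With $\epsilon=C\big(h(P_1^{ab},P_2^{ab})+1/T\big)$, we conclude that

$$\big|\mathbb E_1\mathcal I_1(\Delta)-\mathbb E_2\mathcal I_2(\Delta)\big|\le\epsilon,\qquad\big|\mathbb E_1[\bar\xi\,\mathcal I_1(\Delta)]-\mathbb E_2[\bar\xi\,\mathcal I_2(\Delta)]\big|\le\epsilon.\tag{10}$$

*Step 2: measuring model 1 on the scale of model 2.* Fix a regular probability density $\phi$ supported on $[-1,1]$. Fix also a regular cutoff $\Xi$, compactly supported in $(0,1)$ and equal to $1$ on $I_1$. For $|y_0|\le2$, let $\vartheta$ be either $\phi(y_0-\cdot)$ or $\phi'(y_0-\cdot)$. Define

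$$G(p,q)=\frac{\vartheta(F_1^{-1}(p))}{f_1(F_1^{-1}(p))}\,\big(F_2^{-1}(p)-F_2^{-1}(q)\big)\,\Xi(q),$$

extended by zero outside $(0,1)^2$. It vanishes for $p\notin I_0$.

By Assumption 1 and the analytic inverse function theorem, the functions $F^{-1}$ and $1/(f\circ F^{-1})$ are analytic on each compact subinterval of $(0,1)$, with bounds uniform over $\mathcal F$. Hence $G$ is $C$-regular, uniformly in $F_1,F_2,y_0$.

The cutoff equals $1$ wherever it matters in $\mathcal I_1$ and $\mathcal I_2$. With $\chi=F_2^{-1}\circ F_1$, direct substitution gives

$$\mathcal I_2(\Delta)=\Delta\int\vartheta,\qquad\mathcal I_1(\Delta)=\int\vartheta(y)\big(\chi(y)-\chi(y-\Delta)\big)\,dy.$$

Put $\psi=\phi*\chi$. Since $\chi'\ge\underline f/A_0$, we have $\psi'\ge c$ on $[-2,2]$. Define

$$D_0(y)=\mathbb E_1[\psi(y)-\psi(y-\Delta)],\qquad D_1(y)=\mathbb E_1\big[\bar\xi\,(\psi(y)-\psi(y-\Delta))\big].$$

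Apply the first inequality of (10) with $\phi$, which has integral $1$. Apply the second with $\phi'$, which has integral $0$. Since $\mathbb E_2\Delta\le0$, we obtain

$$D_0(y)\le\epsilon,\qquad|D_1'(y)|\le\epsilon\qquad\text{for }|y|\le2.\tag{11}$$

*Step 3: translations commute.* For all real $\Delta,\Delta'$, with oriented integrals,

$$\int_{-\Delta'}^0\big(\psi(y)-\psi(y-\Delta)\big)\,dy=\int_{-\Delta}^0\big(\psi(y)-\psi(y-\Delta')\big)\,dy.$$

Indeed, if $\Psi'=\psi$, both sides equal $\Psi(0)-\Psi(-\Delta)-\Psi(-\Delta')+\Psi(-\Delta-\Delta')$.

Let $(\Delta',\bar\xi')$ be an independent copy of $(\Delta,\bar\xi)$ under model 1. Multiply the identity by $\bar\xi'$ and take expectations:

$$\mathbb E_1\Big[\bar\xi\int_{-\Delta}^0D_0(y)\,dy\Big]=\mathbb E_1\Big[\int_{-\Delta}^0D_1(y)\,dy\Big].$$

Put $m=\mathbb E_1[\bar\xi\Delta]$. By (9), $\bar\xi\Delta\ge0$ and $m\ge c\,\mathbb E_1\Delta^2>0$. By (11), the left side is at most $m\epsilon$, and the right side is at least

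$$D_1(0)\,\mathbb E_1\Delta-\tfrac\epsilon2\,\mathbb E_1\Delta^2.$$

Finally, $\psi'\ge c$ gives $D_1(0)\ge cm$. Thus $cm\,\mathbb E_1\Delta\le Cm\epsilon$, and dividing by $m$ proves the lemma. ∎

### E.3 From Lemma 11 to Regret

Restrict the learner to choosing a pair $(a,b)$ in each round and taking $\pi^{(t)}$ uniform on it. There are finitely many deterministic policies of this kind. By the minimax theorem, it suffices to give a policy with the claimed expected regret for each finitely supported prior on $(F,u^{(1)},\dots,u^{(T)})$.

Fix such a prior. Let $a^*$ be a best action in hindsight, and let $\Theta$ be the pair consisting of $a^*$ and the cell of $F$. Its entropy satisfies

$$H(\Theta)\le\log n+C\log^2T.$$

Condition on the history before round $t$. For each possible value $\theta$ of $\Theta$, the conditional law of $(F,u^{(t)})$ is a model. Write $\bar u_\theta$ for its mean utility vector, $a_\theta$ for a maximizer of $\bar u_\theta$, and $P_\theta^{ab}$ for its ranking law. Let $\bar P^{ab}$ be the posterior mixture of these laws, and set $h_\theta(a,b)=h(P_\theta^{ab},\bar P^{ab})$.

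Let $p$ be the posterior law of $a_\Theta$. The learner draws $a$ and $b$ independently from $p$.

Let $\Theta'$ be an independent posterior copy of $\Theta$. Since $\Theta$ determines $a^*$, the expected regret in this round is at most

$$\mathbb E\big[\bar u_\Theta(a_\Theta)-\bar u_\Theta(a_{\Theta'})\big].$$

Model $\Theta'$ weakly prefers $a_{\Theta'}$ to $a_\Theta$, so Lemma 11 applies to this pair of actions. By the triangle inequality and the symmetry between $\Theta$ and $\Theta'$, the last display is at most $C\,\mathbb Eh_\Theta(a_\Theta,b)+C/T$, where $b\sim p$ is independent of $\Theta$.

Two applications of Cauchy–Schwarz give

$$\mathbb Eh_\Theta(a_\Theta,b)\le\sum_a\sqrt{p(a)\,\mathbb Eh_\Theta(a,b)^2}\le\sqrt{n\sum_ap(a)\,\mathbb Eh_\Theta(a,b)^2}\le\sqrt{n\,\mathrm{MI}_t}.$$

Here $\mathrm{MI}_t$ is the mutual information between $\Theta$ and the round's pair and ranking, given the realized history. The last inequality uses $h^2\le\mathrm{KL}$.

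The chain rule gives $\sum_t\mathbb E\,\mathrm{MI}_t\le H(\Theta)$. Summing over the rounds and applying Cauchy–Schwarz once more,

$$\mathbb ER^{(T)}\le C\sqrt{nT\,H(\Theta)}+C\le C\sqrt{nT\,(\log n+\log^2T)}.\qquad∎$$
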